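# Generating from Several Training Sets: When can we do better than mixing them?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative adversarial network (GAN) trained on $L$ datasets usually learns a mixture of their distributions $p_1,\dots,p_L$. Truong (2022) set the aim of placing the generated distribution within total variation $\delta_l$ of each $p_l$, and proved a bound on its distance to the mixture. We determine how far that aim can be met from samples, assuming that some distribution satisfies all the constraints. On $\mathbb R^d$, for radii with sum at most 1, no procedure using a fixed number of samples guarantees more than mixing does. On an alphabet of size $k$, with $L\ge3$ equal radii $\delta\le 1/(4L)$, mixing guarantees $(2-2/L)\delta$ from one sample. For fixed $L$ and large $k$, guaranteeing $\delta+\tau$ takes
$$\Theta\Big(\frac{k}{\tau^2\log(1/\tau)}\Big)$$
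samples whenever $\delta+\tau$ improves on mixing by a constant factor. For three datasets, lowering the factor $4/3$ to $1.33$ thus costs the same order of data as lowering it to $1.01$.

## 1 INTRODUCTION

Generative models are often trained on data from several sources, and each source may require that the generated data stay close to its own. The simplest approach is to pool the sources with fixed weights. A distribution close to all sources, however, need not be a mixture of them. It may have to behave like a pointwise median, dropping what only one source contains and restoring what only one source lacks. We study how much data it takes to generate from such a distribution.

### 1.1 Related Papers

At the population optimum, a GAN reproduces the law of the examples shown to its discriminator [1]. Truong [2] perturbs these examples with sparse noise. In Section 2 of that paper he sets the aim $\mathrm{TV}(p_l,p_g)\le\delta_l$ for all $l$, where $p_g$ is the generated distribution. His convergence theorem controls only the distance from $p_g$ to a fixed mixture $\sum_l\alpha_lp_l$.

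We know of two earlier routes to the separate constraints, both elementary. Mixing loses a factor $2-2/L$ by the triangle inequality, as in Gusfield's center-star bound [3]. Learning each $p_l$ on $k$ symbols loses an additive $\tau$ and uses $\Theta(k/\tau^2)$ samples. We know of no earlier lower bound for general samplers. Kalai, Kalai and Zamir [4] aggregate generative models through pointwise order statistics, but they assume that probabilities can be evaluated.

We judge a procedure by the law of one output, following Raskhodnikova et al. [5] on private sampling. Bi et al. [6] use the same criterion for novelty and privacy. Both papers treat one source, and both describe a sampler through its response to Poisson counts. Our Lemma 2 adapts that idea. The constraint of nonnegative coefficients is also familiar from Bernoulli factories [7].

Estimating the total variation between two unknown distributions takes $\Theta(k/(\tau^2\log k))$ samples when $1/\tau$ is at most polynomial in $k$ [8, 9]. Our upper bound borrows the principle of that work, which is to trade variance for bias at a nonsmooth point. We implement it with a deconvolution kernel [10]. For fixed $\tau$, our lower bound exceeds this estimation complexity by a factor of order $\log k$.

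### 1.2 Motivations

One might hope to obtain the separate constraints in [2] from a better noise distribution, from data-dependent weights, or from processing a whole minibatch at once. A bound on how far that result can be improved should cover all of these.

Lower bounds for learning do not provide one, because generating can be much easier than learning. With a single source, copying one training example already has exactly the right law.

### 1.3 Contributions

- We prove that mixtures give all achievable guarantees, up to $\varepsilon\Delta$, until the sample size reaches order $k/(\Delta^2\log(2/\Delta))$. Here the radii are arbitrary subject to $\Delta=\sum_l\delta_l\le1$ (Theorem 1).
- For these radii we determine the achievable guarantees on $\mathbb R^d$ exactly. With positive radii, the aim in [2] is attainable for two sources and unattainable for three or more (Corollary 5).
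- We give a sampler that meets all constraints up to $\tau$ with a factor $\log(1/\tau)$ fewer samples than learning the sources requires (Theorem 8).
- For equal radii, we show that its sample size is optimal in both $k$ and $\tau$ (Theorem 9).

We treat $L$ as a constant and do not optimize the dependence on it.

### 1.4 Notations

Write $[k]=\{1,\dots,k\}$. For distributions on $[k]$,
$$\mathrm{TV}(p,q)=\tfrac12\|p-q\|_1=1-\sum_x\min\{p(x),q(x)\}.$$
Throughout, $L\ge2$, and $\mathcal A$ is the set of probability vectors in $\mathbb R^L$. For radii $\boldsymbol\delta\in[0,1]^L$ and $\alpha\in\mathbb R^L$, put
$$\Delta=\sum_l\delta_l,\qquad \rho_l(\alpha;\boldsymbol\delta)=\sum_{m=1}^L\delta_m\,\big|\alpha_m-\mathbf 1\{m=l\}\big|.$$
Logarithms are natural. The letter $C$ denotes a constant that depends only on $L$ and may change between occurrences.

## 2 THEORETICAL RESULTS

A tuple $(p_1,\dots,p_L)$ is *$\boldsymbol\delta$-feasible* if some distribution $q$ satisfies $\mathrm{TV}(p_l,q)\le\delta_l$ for all $l$. An *$n$-sampler* is a randomized map that receives $n$ independent samples from each $p_l$ and returns one point. It may depend on the sample space and on $\boldsymbol\delta$. Let $p_g$ be the law of its output, averaged over the samples. The sampler *guarantees $r\in[0,\infty)^L$ at $\boldsymbol\delta$* if
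$$\mathrm{TV}(p_l,p_g)\le r_l\quad\text{for all }l\text{ and all }\boldsymbol\delta\text{-feasible tuples}.$$

This model covers two uses of a GAN.

1. If the discriminator is shown the outputs of an $n$-sampler, the population-optimal generator has law $p_g$ [1]. The noisy mixture in [2] is the case $n=1$.
2. Training any model on $n$ examples per source and drawing one point is an $n$-sampler. By convexity, lower bounds on $\mathrm{TV}(p_l,p_g)$ also hold for the expected distance from $p_l$ to the trained model.

For $\alpha\in\mathcal A$, we have
$$\sum_m\alpha_mp_m-p_l=\sum_m\big(\alpha_m-\mathbf 1\{m=l\}\big)(p_m-q).\tag{1}$$
Hence mixing with weights $\alpha$ is a 1-sampler that guarantees $\rho(\alpha;\boldsymbol\delta)$. Our first result says how long this remains optimal.

**Theorem 1.** *For every $\varepsilon>0$ there is $c=c(L,\varepsilon)>0$ with the following property. Suppose that*
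$$0<\Delta\le1,\qquad k\ge\frac1{c\Delta},\qquad n\le\frac{ck}{\Delta^2\log(2/\Delta)}.$$
*If an $n$-sampler on $[k]$ guarantees $r$ at $\boldsymbol\delta$, then there is $\alpha\in\mathcal A$ such that*
$$r_l\ge\rho_l(\alpha;\boldsymbol\delta)-\varepsilon\Delta\qquad\text{for all }l\in[L].$$

The proof reduces the problem to a single symbol. A *prior* is a bounded nonnegative random vector $\theta=(\theta_0,\theta_1,\dots,\theta_L)$ whose coordinates have mean 1. It models $k$ times the masses of one symbol under $q,p_1,\dots,p_L$. A prior has *slack $\xi$ at $\boldsymbol\delta$* if, for each $l\in[L]$,
$$\theta_l=\theta_0\text{ almost surely}\qquad\text{or}\qquad\tfrac12\mathbb E|\theta_l-\theta_0|\le\delta_l-\xi.$$
A *$\lambda$-response* is a function
$$F(t)=e^{-\lambda(t_1+\dots+t_L)}P(t),$$
where $P$ is entire on $\mathbb C^L$ and has nonnegative Taylor coefficients at $0$. We write $F(\theta)$ for $F(\theta_1,\dots,\theta_L)$.

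We need three lemmas, proved in Appendices A–C.

**Lemma 2.** *Let $0<\xi\le1$. Let $\theta$ be a prior with slack $\xi$ at $\boldsymbol\delta$ whose coordinates have variance at most $\sigma^2$. Suppose $k\ge\sigma^2/\xi^3$ and $\lambda k\ge\max\{4n,1/\xi\}$. If an $n$-sampler on $[k]$ guarantees $r$ at $\boldsymbol\delta$, then some $\lambda$-response $F$ satisfies*
$$\mathbb EF(\theta)=1,\qquad\tfrac12\mathbb E|F(\theta)-\theta_l|\le r_l+C\xi\quad\text{for all }l\in[L].$$

The next lemma is the main step. Its prior contains rare perturbations of a size $s$ much larger than $\Delta$. They use little of the radii, but the response must stay under control on them. Nonnegativity of the coefficients then forces the response to be nearly affine at scale $\Delta$, and an affine response does no better than a mixture.

**Lemma 3.** *There is $\eta_0(L)>0$ such that the following holds for $0<\eta\le\eta_0$ and $0<\Delta\le\eta^4$. Put*
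$$s=\frac{\Delta}{\eta^2},\qquad\lambda=\frac1{Ls^2\log(1/s)}.$$
*Then $\lambda\ge1$. There is a prior with slack $\eta\Delta$ at $\boldsymbol\delta$ and variances at most $s^2$ such that, for every $\lambda$-response $F$, some $\alpha\in\mathcal A$ satisfies*
$$\tfrac12\mathbb E|F(\theta)-\theta_l|\ge\rho_l(\alpha;\boldsymbol\delta)-C\eta\Delta\quad\text{for all }l\in[L].$$

**Lemma 4.** *Let $\Delta\le1$ and $0<\xi\le1/4$. There is a prior with slack $\xi$ at $\boldsymbol\delta$ and variances at most $\xi^{-3}$ such that, for every $\xi^3$-response $F$ with $\mathbb EF(\theta)=1$, some $\alpha\in\mathcal A$ satisfies*
$$\tfrac12\mathbb E|F(\theta)-\theta_l|\ge\rho_l(\alpha;\boldsymbol\delta)-C\xi\quad\text{for all }l\in[L].$$

*Proof of Theorem 1.* Take $\eta$ small in terms of $L$ and $\varepsilon$. Put $\xi=\eta\Delta$ and $c=\eta^{30}$.

If $\Delta\le\eta^4$, use the prior and the value of $\lambda$ in Lemma 3. Then $s^2/\xi^3=\eta^{-7}/\Delta\le k$ and $\lambda k\ge k\ge1/\xi$. Moreover,
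$$\lambda k\ge\frac{\eta^4k}{L\Delta^2\log(2/\Delta)}\ge4n.$$

If $\Delta>\eta^4$, use the prior of Lemma 4 with $\lambda=\xi^3$. Now $\xi>\eta^5$, so $k\ge\xi^{-6}$ and $\lambda k\ge1/\xi$. Moreover,
$$4n\le\frac{4\eta^{22}k}{\log2}\le\eta^{15}k\le\lambda k.$$

In both cases Lemma 2 applies. It gives $r_l\ge\rho_l(\alpha;\boldsymbol\delta)-C\eta\Delta$ for some $\alpha\in\mathcal A$ and all $l$. Taking $C\eta\le\varepsilon$ finishes the proof. ∎

**Corollary 5.** *Let $0<\Delta\le1$ and $n\ge1$. Some $n$-sampler on $\mathbb R^d$ guarantees $r$ at $\boldsymbol\delta$ if and only if $r\ge\rho(\alpha;\boldsymbol\delta)$ coordinatewise for some $\alpha\in\mathcal A$. If all radii are positive, then $r=\boldsymbol\delta$ can be guaranteed if and only if $L=2$.*

*Proof.* Sufficiency follows from (1). For necessity, identify $[k]$ with $k$ points of $\mathbb R^d$ and send every other output to the first of them. This does not increase the distance to any distribution on $[k]$. Apply Theorem 1 with $k$ large, let $\varepsilon\to0$, and use the compactness of $\mathcal A$.

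For the last claim, put $S=\sum_m\alpha_m\delta_m>0$. Then
$$\rho_l(\alpha;\boldsymbol\delta)-\delta_l=S-2\alpha_l\delta_l.\tag{2}$$
These differences sum to $(L-2)S$, which is positive for $L\ge3$. For $L=2$, both vanish at $\alpha=(\delta_2,\delta_1)/\Delta$. ∎

We now construct a matching sampler. Let $\mathcal F$ be the finite set consisting of the zero function and the functions
$$\varphi(t)=\max_{S\in U}\,\min_{l\in S}t_l,\qquad t\in\mathbb R^L,$$
where $U$ is a nonempty family of nonempty subsets of $[L]$. For $\varphi\ne0$ put $\varphi^l(t)=\min\{\varphi(t),t_l\}$, and for $\varphi=0$ put $\varphi^l=0$. Then $\varphi^l\in\mathcal F$.

Write $p(x)=(p_1(x),\dots,p_L(x))$ and $V(\varphi)=\sum_x\varphi(p(x))$. For a probability vector $a$ on $\mathcal F$, define
$$J(a;V)=\max\Big\{\sum_\varphi a_\varphi V(\varphi)-1,\ \ \max_{l}\Big[1-\delta_l-\sum_\varphi a_\varphi V(\varphi^l)\Big]\Big\}.$$
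If $J(a;V)\le0$, the measure $\sum_\varphi a_\varphi\varphi(p(\cdot))$ has mass at most 1 and overlaps each $p_l$ in mass at least $1-\delta_l$. The next two lemmas show that such a measure exists and can be estimated by nonnegative weights with small bias. They are proved in Appendices D and E.

**Lemma 6.** *For every $\boldsymbol\delta$-feasible tuple, $\min_aJ(a;V)\le0$.*

**Lemma 7.** *For every $\Lambda\ge2$ and $\varphi\in\mathcal F$ there is $w_\varphi:\mathbb Z_{\ge0}^L\to[0,\infty)$ with the following property. If $N_l\sim\mathrm{Poi}(t_l)$ are independent and $|t|=\sum_lt_l$, then*
$$|\mathbb Ew_\varphi(N)-\varphi(t)|\le C\Big(\sqrt{\frac{|t|}{\log\Lambda}}+\Lambda^{1/4}\Big),\qquad\operatorname{Var}w_\varphi(N)\le C\Lambda^{1/4}(|t|+1).$$

> **Algorithm 1: Sampling under $L$ total variation constraints**
>
> *Input:* radii $\boldsymbol\delta$, a parameter $\Lambda\ge2$, and $n\ge4\Lambda k$ samples per source.
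>
> 1. From each source take two disjoint batches with independent $\mathrm{Poi}(\Lambda k)$ sizes. If a source runs out, return 1. Let $N(x),N'(x)\in\mathbb Z_{\ge0}^L$ be the counts of $x$ in the first and second batches.
> 2. Compute $\widehat V(\varphi)=\sum_xw_\varphi(N(x))/(\Lambda k)$, and choose $a$ minimizing $J(a;\widehat V)$.
> 3. Put $f(x)=\sum_\varphi a_\varphi w_\varphi(N'(x))/(\Lambda k)$ and $W=\sum_xf(x)$.
> 4. Return $x$ with probability $f(x)/\max\{1,W\}$. With the remaining probability, return 1.

**Theorem 8.** *There is $C_1=C_1(L)$ such that the following holds for all $\boldsymbol\delta\in[0,1]^L$, $0<\tau\le1$ and $k\ge1/\tau$. If*
$$n\ge\frac{4C_1k}{\tau^2\log(2/\tau)},$$
*then Algorithm 1 with $\Lambda=C_1/(\tau^2\log(2/\tau))$ guarantees $(\delta_1+\tau,\dots,\delta_L+\tau)$ at $\boldsymbol\delta$.*

*Proof.* Take $C_1\ge2$ and put $\zeta=C_1^{-3/8}\tau$. The constants $C$ below do not depend on $C_1$. Since $\tau^{2/3}\log(2/\tau)\le1$, we have $\Lambda\ge C_1\tau^{-4/3}\ge2/\tau$. Hence
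$$(\Lambda\log\Lambda)^{-1/2}\le\zeta,\qquad\Lambda^{-3/4}\le\zeta,\qquad\Lambda^{-3/4}/k\le\zeta^2.$$
By Chebyshev's inequality, a source runs out with probability at most $L/(2\Lambda k)\le C\zeta$. At this cost in total variation, we may assume an unlimited supply of samples. All counts are then independent Poisson variables.

Apply Lemma 7 with $t=\Lambda kp(x)$. Homogeneity of $\varphi$ and the Cauchy–Schwarz inequality give
$$\sum_x\Big|\frac{\mathbb Ew_\varphi(N(x))}{\Lambda k}-\varphi(p(x))\Big|\le C\zeta,\qquad\operatorname{Var}\widehat V(\varphi)\le\frac{C\Lambda^{-3/4}}k\le C\zeta^2.\tag{3}$$
The same bounds hold for the second batches. The error $D=\max_\varphi|\widehat V(\varphi)-V(\varphi)|$ therefore has $\mathbb ED\le C\zeta$. By Lemma 6, the chosen $a$ satisfies $J(a;V)\le2D$.

Condition on the first batches. Let $Q$ be the conditional output law, and put $q_a(x)=\sum_\varphi a_\varphi\varphi(p(x))$. Dividing $f$ by $\max\{1,W\}$ removes mass $(W-1)_+$, and $q_a$ has mass at most $1+2D$. Thus (3) gives
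$$\sum_x(q_a(x)-Q(x))_+\le\|q_a-\mathbb Ef\|_1+\mathbb E(W-1)_+\le C\zeta+2D.$$
By concavity of the minimum,
$$\sum_x\min\{p_l(x),q_a(x)\}\ge\sum_\varphi a_\varphi V(\varphi^l)\ge1-\delta_l-2D.$$
It follows that $\mathrm{TV}(p_l,Q)\le\delta_l+4D+C\zeta$. Averaging over the first batches gives $\mathrm{TV}(p_l,p_g)\le\delta_l+C\zeta$. This is at most $\delta_l+\tau$ when $C_1$ is large. ∎

For equal radii the two bounds meet. Let $n^*(k,\delta,\tau)$ be the least $n\ge1$ for which some $n$-sampler on $[k]$ guarantees $(\delta+\tau,\dots,\delta+\tau)$ at $(\delta,\dots,\delta)$.

**Theorem 9.** *Let $L\ge3$, $\varepsilon>0$ and $0<\delta\le1/(4L)$. If $\tau\ge(1-2/L)\delta$, then $n^*=1$. If $0<\tau\le(1-2/L-\varepsilon)\delta$ and $k\ge C_2\tau^{-3}$, then*
$$\frac{1}{C_2}\cdot\frac{k}{\tau^2\log(1/\tau)}\le n^*(k,\delta,\tau)\le C_2\cdot\frac{k}{\tau^2\log(1/\tau)},$$
*where $C_2$ depends only on $L$ and $\varepsilon$.*

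*Proof.* The first claim follows from (1) with uniform weights. The upper bound follows from Theorem 8. For the lower bound, note that every $\alpha\in\mathcal A$ satisfies
$$\frac1L\sum_l\rho_l\big(\alpha;(u,\dots,u)\big)=(2-2/L)u.\tag{4}$$
Let $c_0=c_0(L)$ be a small constant, fixed below.

Suppose first that $\tau\ge c_0\delta$. Apply Theorem 1 with $\varepsilon/(2L)$ in place of $\varepsilon$. By (4), any sampler within its sample bound has some $r_l\ge(2-2/L-\varepsilon/2)\delta>\delta+\tau$. Since $\tau\le\delta\le\tau/c_0$, this proves the claim.

Suppose now that $\tau<c_0\delta$, and put $u=24\tau$. Let $\theta'$ and $\lambda$ come from Lemma 3 for the radii $(u,\dots,u)$. By (4), we can fix $\eta=\eta(L)\le1/L$ so small that every $\lambda$-response satisfies
$$\frac1{2L}\sum_l\mathbb E|F(\theta')-\theta'_l|\ge\frac76u.$$
Choose $c_0$ small enough to ensure $Lu\le\eta^4$ and $u\le2\delta$.

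Define a second prior $\theta''$ as follows. For each $m\in[L]$, with probability $2(2\delta-u)\le1/L$, set $\theta''_m=1\pm1$ with a fair sign and set all other coordinates to 1. With the remaining probability, set all coordinates to 1. Since $\theta''_0=1$ is always a median of $\theta''_1,\dots,\theta''_L$, every $F$ satisfies
$$\frac1{2L}\sum_l\mathbb E|F(\theta'')-\theta''_l|\ge\frac1{2L}\sum_l\mathbb E|\theta''_0-\theta''_l|=2\delta-u.$$

Let $\theta$ equal $\theta'$ or $\theta''$ with probability $1/2$ each. Its variances are at most 1, and $\frac12\mathbb E|\theta_l-\theta_0|\le\delta-\eta Lu/2$ for every $l$. The last two displays give
$$\frac1{2L}\sum_l\mathbb E|F(\theta)-\theta_l|\ge\delta+\frac u{12}=\delta+2\tau.$$
Take $\xi=c_1\tau$, with $c_1=c_1(L)$ so small that $\xi\le\eta Lu/2$ and the error $C\xi$ in Lemma 2 is less than $\tau$. For large $C_2$ we have $k\ge\xi^{-3}$. If $4n^*\le\lambda k$, Lemma 2 contradicts the last display. Hence $n^*>\lambda k/4$, and $\lambda\ge1/(C\tau^2\log(1/\tau))$. ∎

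## 3 EXAMPLES

The following are exact consequences of the theorems.

### 3.1 Three datasets with unequal radii

Consider three sources on $\mathbb R^d$, with positive radii and $\Delta\le1$. The least $\kappa$ for which $(1+\kappa)\boldsymbol\delta$ can be guaranteed is
$$\kappa=\frac{2}{\sum_l(\Delta-\delta_l)/\delta_l}.$$
To see this, use Corollary 5 and add the constraints $S-2\alpha_m\delta_m\le\kappa\delta_m$ from (2) over the two indices $m\ne l$. This gives $\alpha_l\le\kappa(\Delta-\delta_l)/(2\delta_l)$. Summing over $l$ gives the lower bound on $\kappa$, and taking equality for every $l$ attains it.

For radii $(0.1,0.2,0.3)$, the best factor is $5/4$. It is attained by the weights $(5/8,1/4,1/8)$.

### 3.2 Three datasets with equal radii

Take $\delta=0.03$ on a large alphabet $[k]$. One sample guarantees distance $0.04$ from every source. Guaranteeing $0.0399$ requires $\Omega(k)$ samples, while $O(k)$ samples suffice for $0.0301$. In contrast, $O(k/\log k)$ samples estimate all pairwise distances to any fixed accuracy [8, 9].

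## A Proof of Lemma 2

Draw independent copies $\theta(x)$, $x\in[k]$, of the prior. For $0\le l\le L$, put $T_l=k^{-1}\sum_x\theta_l(x)$. Let $\mathcal G$ be the event that, for all $l$,
$$|T_l-1|\le\frac\xi2,\qquad\frac1{2k}\sum_x|\theta_l(x)-\theta_0(x)|\le\frac12\mathbb E|\theta_l-\theta_0|+\frac\xi2.$$
Chebyshev's inequality gives $\mathbb P(\mathcal G^c)\le C\sigma^2/(k\xi^2)\le C\xi$.

On $\mathcal G$, define $p_l(x)=\theta_l(x)/(kT_l)$. Then $\|p_l-\theta_l(\cdot)/k\|_1=|T_l-1|$. The slack condition and the triangle inequality give $\mathrm{TV}(p_l,p_0)\le\delta_l$, so the tuple is feasible.

Given all the $\theta(x)$, draw independent counts $N_l(x)\sim\mathrm{Poi}(\lambda\theta_l(x))$. For each source $l$, list $N_l(x)$ copies of each $x$ in uniformly random order. Run the sampler on the first $n$ entries of each list, or return 1 if a list is too short. Let $Y$ be the output and $Q$ its law given all the $\theta(x)$.

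On $\mathcal G$, the entries of list $l$ are independent with law $p_l$, given its length. That length is Poisson with mean at least $\lambda k/2\ge2n$. It is therefore below $n$ with probability at most $8/(\lambda k)\le8\xi$. Thus $\mathrm{TV}(Q,p_l)\le r_l+8L\xi$ on $\mathcal G$.

Off $\mathcal G$, we have $\frac12\|Q-\theta_l(\cdot)/k\|_1\le1+\frac12|T_l-1|$. Since $\mathbb E|T_l-1|\le\sigma/\sqrt k\le\xi$, we obtain
$$\tfrac12\mathbb E\|Q-\theta_l(\cdot)/k\|_1\le r_l+C\xi.\tag{5}$$

For $j\in\mathbb Z_{\ge0}^L$, let $\pi_x(j)\in[0,1]$ be the probability that $Y=x$ when $N(x)$ is set to $j$ and the other counts have their marginal law. The other counts are independent of $(\theta(x),N(x))$. Hence $\mathbb E[Q(x)\mid\theta(x)]=F_x(\theta(x))$, where
$$F_x(t)=\sum_j\pi_x(j)\prod_{l=1}^Le^{-\lambda t_l}\frac{(\lambda t_l)^{j_l}}{j_l!}.$$
The sum $F=\sum_xF_x$ is a $\lambda$-response with $\mathbb EF(\theta)=1$. By the triangle inequality and Jensen's inequality,
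$$\mathbb E|F(\theta)-\theta_l|\le\sum_x\mathbb E\big|F_x(\theta(x))-\theta_l(x)/k\big|\le\mathbb E\|Q-\theta_l(\cdot)/k\|_1.$$
Now apply (5). ∎

## B Proof of Lemma 3

We use two auxiliary results. The first is a local analogue of Bernstein's inequality for entire functions of exponential type. It is the source of the logarithm in the lower bound.

For small $s>0$, put $B=\log(1/s)$. Let $\nu$ be the probability measure on $[-4B,4B]$ with density proportional to $(1+|v|)^{-4}$. It is symmetric, and $\int v^2\,d\nu\le1$.

**Lemma 10.** *Suppose $B\ge5$ and $4sB\le1/2$. Let $f(t)=e^{-\mu t}P(t)$, where $0\le\mu\le1/(s^2B)$ and $P$ is entire with nonnegative coefficients. For $b\in\{0,1\}$, put*
$$g(z)=\frac{f(1+sz)-1}s-bz,\qquad M=\int|g|\,d\nu.$$
*Then $|g(z)|\le C(M+\sqrt s)$ for all complex $z$ with $|z|\le3/2$.*

*Proof.* We first bound $f$ on the real line. Let $|v|\le3.5B$ and $v'\in[v,v+s]$. Since $P$ is nondecreasing on $[0,\infty)$ and $\mu s^2\le1$,
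$$f(1+sv)\le e\,f(1+sv')\le e\big(\tfrac32+s|g(v')|\big).$$
Averaging over $v'$ gives $f(1+sv)\le C(1+M)B^4$.

Next let $z=x+iy$ with $|z|\le3.5B$, and put $t=1+sz$. Then $\operatorname{Re}t\ge1/2$, so $|t|-\operatorname{Re}t\le s^2y^2$. Also $\big||t|-1\big|\le3.5sB$. Nonnegativity of the coefficients gives
$$|f(t)|\le f(|t|)\,e^{\mu(|t|-\operatorname{Re}t)}\le C(1+M)B^4e^{y^2/B}.$$
Since $1/s=e^B$, it follows that
$$|g(z)|\le C(1+M)B^4e^{B+y^2/B}.\tag{6}$$

On the rectangle $|x|\le3B$, $0\le y\le B$, consider
$$H(z)=g(z)\,e^{-z^2/B+4iz}\,(z+i)^{-4}.$$
By (6),
$$|H(z)|\le C(1+M)B^4\exp\big(B+2y^2/B-x^2/B-4y\big).$$
The exponent is at most $-B$ on the top side and on both vertical sides. On the bottom side, $\int|H|\,dx\le CM$. For $|z|=2$ and $y>0$, Cauchy's formula therefore gives
$$|g(z)|\le C|H(z)|\le\frac{C\big(M+(1+M)B^5s\big)}{y}\le\frac{C(M+\sqrt s)}y.$$
Since $g(\bar z)=\overline{g(z)}$, the same bound holds with $|y|$ for $y<0$.

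On the circle $|z|=2$ we have $|z^2-4|=4|y|$. So $|(z^2-4)g(z)|\le C(M+\sqrt s)$ on that circle, and inside it by the maximum principle. Finally, $|z^2-4|\ge7/4$ for $|z|\le3/2$. ∎

The second result shows that negative mixing weights do not help.

**Lemma 11.** *Let $\boldsymbol\delta'\in[0,1]^L$, and let $\beta\in\mathbb R^L$ have sum 1. Then some $\alpha\in\mathcal A$ satisfies $\rho_l(\alpha;\boldsymbol\delta')\le\rho_l(\beta;\boldsymbol\delta')$ for all $l$.*

*Proof.* By continuity and the compactness of $\mathcal A$, we may assume that all $\delta'_m>0$. The vectors $\alpha\in\mathbb R^L$ with sum 1 that satisfy the inequalities form a nonempty compact set. Choose one minimizing $\|\alpha\|_1$, and suppose that $\alpha_j<0$.

If some $\alpha_i>1$, move a small amount from coordinate $i$ to coordinate $j$. This decreases $\|\alpha\|_1$ and every $\rho_l$.

Otherwise two coordinates $i,i'$ are positive. For small $t>0$, decrease them by $t/\delta'_i$ and $t/\delta'_{i'}$, and add the total to coordinate $j$. In each $\rho_l$, the terms $i$ and $i'$ each change by $t$, and at most one of them increases. The term $j$ decreases. So no $\rho_l$ increases, while $\|\alpha\|_1$ decreases.

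Both cases contradict minimality. ∎

*Proof of Lemma 3.* We have $s\le\eta^2$ and $4\Delta=4\eta^2s$. For small $\eta_0$, it follows that $\lambda\ge1$, that $4\Delta\le s$, and that Lemma 10 applies.

Put $\delta'_m=(\delta_m-2\eta\Delta)_+$, and call $m$ *active* if $\delta'_m>0$. Define $\theta$ by the following disjoint cases, in which $v\sim\nu$ and unspecified coordinates equal 1.

1. For each active $m$, with probability $\delta'_m/(2\Delta)$, set $\theta_m=1\pm4\Delta$ with a fair sign.
2. For each active $m$, with probability $\eta^3$, set $\theta_m=1+sv$.
3. With the remaining probability, which is at least $1/4$, set $\theta_0=\dots=\theta_L=1+sv$.

This is a prior with variances at most $s^2$. If $m$ is inactive, then $\theta_m=\theta_0$. If $m$ is active, then
$$\tfrac12\mathbb E|\theta_m-\theta_0|\le\delta'_m+\tfrac12\eta^3s\le\delta_m-\eta\Delta.$$
So the prior has the required slack.

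Let $F$ be a $\lambda$-response. Since $\rho_l\le\Delta$ on $\mathcal A$, there is nothing to prove unless $\mathbb E|F(\theta)-\theta_j|\le2\Delta$ for some $j\in[L]$. Fix such a $j$, and put $\beta_m=\partial_mF(1,\dots,1)$.

Apply Lemma 10 to $f(t)=F(t,\dots,t)$, with $\mu=L\lambda$ and $b=1$. Case 3 gives $M\le8\Delta/s=8\eta^2$. By Cauchy's estimate for $g'(0)$,
$$\Big|\sum_m\beta_m-1\Big|\le C\eta.\tag{7}$$

For active $m$, let $f(t)$ be the value of $F$ with argument $m$ equal to $t$ and all other arguments equal to 1. Apply Lemma 10 with $\mu=\lambda$ and $b=\mathbf 1\{m=j\}$. Case 2 gives $M\le2\Delta/(\eta^3s)=2/\eta$. Cauchy's estimate gives $|g''|\le C/\eta$ on $[-1,1]$. Hence $|f''|\le C/(\eta s)=C\eta/\Delta$ on $[1-s,1+s]$, and
$$\big|f(1+4\Delta)-f(1-4\Delta)-8\Delta\beta_m\big|\le C\eta\Delta.$$
Conditional on case 1 with index $m$, the mean of $|F(\theta)-\theta_l|$ is thus at least
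$$\tfrac12\big|f(1+4\Delta)-f(1-4\Delta)-8\Delta\mathbf 1\{m=l\}\big|\ge4\Delta\big|\beta_m-\mathbf 1\{m=l\}\big|-C\eta\Delta.$$
Summing over $m$ with the probabilities of case 1 gives
$$\tfrac12\mathbb E|F(\theta)-\theta_l|\ge\rho_l(\beta;\boldsymbol\delta')-C\eta\Delta.$$

By (7), we can change $\beta_1$ by at most $C\eta$ to make the sum of $\beta$ equal to 1. This changes each $\rho_l$ by at most $C\eta\Delta$. Lemma 11 then replaces $\beta$ by some $\alpha\in\mathcal A$. Finally, $\rho_l(\alpha;\boldsymbol\delta')\ge\rho_l(\alpha;\boldsymbol\delta)-2L\eta\Delta$. ∎

## C Proof of Lemma 4

Put $\delta'_m=(\delta_m-2\xi)_+$ and $\Delta'=\sum_m\delta'_m$, so that $\Delta'\le1-2\xi$. Define $\theta$ by the following disjoint cases.

1. For each $m\in[L]$, with probability $\xi\delta'_m$, set $\theta_m=0$ and all other coordinates to $1/\xi$.
2. For each $m\in[L]$, with probability $\xi\delta'_m$, set $\theta_m=1/\xi$ and all other coordinates to 0.
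3. With probability $\xi(1-\xi-\Delta')$, set all coordinates to $1/\xi$.
4. With probability $\xi^4$, set all coordinates to $\xi^{-3}$.
5. With the remaining probability, which is at least $1/2$, set all coordinates to 0.

Each coordinate has mean 1 and second moment at most $\xi^{-3}$. Also $\frac12\mathbb E|\theta_m-\theta_0|=\delta'_m$, so the prior has slack $\xi$.

Let $F$ be a $\xi^3$-response with $\mathbb EF(\theta)=1$. Write its power series factor as $P(t)=P(0)+\beta\cdot t+R(t)$, where $R$ collects the terms of degree at least 2. Cases 5 and 4 give
$$P(0)\le2,\qquad P(\xi^{-3},\dots,\xi^{-3})\le e^L\xi^{-4}.$$
All coefficients are nonnegative. On $[0,1/\xi]^L$ we therefore have $\beta\cdot t\le e^L\xi^{-2}$ and $0\le R(t)\le e^L$. On the same cube, $0\le P-F\le L\xi^2P\le C$. Hence
$$|F(t)-\beta\cdot t|\le C\qquad\text{on }[0,1/\xi]^L.\tag{8}$$

Cases 1–3 have total probability at most $2\xi$, and they contribute $1-\xi$ to the mean of each coordinate. So (8) gives $(1-\xi)\sum_m\beta_m\le1+C\xi$. Consequently some $\alpha\in\mathcal A$ satisfies $\beta_m\le\alpha_m+C\xi$ for all $m$, and $F(t)\le\alpha\cdot t+C$ on the cube.

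Since $F(\theta)$ and $\theta_l$ have equal means, $\frac12\mathbb E|F(\theta)-\theta_l|=\mathbb E(\theta_l-F(\theta))_+$. Keep only case 2 with index $l$ and case 1 with the indices $m\ne l$. This yields
$$\tfrac12\mathbb E|F(\theta)-\theta_l|\ge\delta'_l(1-\alpha_l)+\sum_{m\ne l}\delta'_m\alpha_m-C\xi\ge\rho_l(\alpha;\boldsymbol\delta)-C\xi.\qquad∎$$

## D Proof of Lemma 6

Suppose that no $a$ has $J(a;V)\le0$. By the separating hyperplane theorem, there are $b_0,\dots,b_L\ge0$ such that
$$\sum_{l=1}^Lb_l(1-\delta_l)-b_0>\sum_{l=1}^Lb_lV(\varphi^l)-b_0V(\varphi)\qquad\text{for all }\varphi\in\mathcal F.\tag{9}$$
Let $U=\{S\subseteq[L]:\sum_{l\in S}b_l>b_0\}$. Let $\varphi$ be the corresponding member of $\mathcal F$, with $\varphi=0$ if $U$ is empty.

For $t\in[0,\infty)^L$, consider the function
$$y\mapsto\sum_{l=1}^Lb_l\min\{y,t_l\}-b_0y,\qquad y\ge0.$$
Its right derivative is positive exactly when $\{l:t_l>y\}\in U$, that is, when $y<\varphi(t)$. So it is maximized at $y=\varphi(t)$.

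Let $q$ witness feasibility. Take $t=p(x)$, compare the maximum with the value at $y=q(x)$, and sum over $x$. This gives
$$\sum_lb_lV(\varphi^l)-b_0V(\varphi)\ge\sum_lb_l\big(1-\mathrm{TV}(p_l,q)\big)-b_0,$$
which contradicts (9). ∎

## E Proof of Lemma 7

For $\varphi=0$, take $w_\varphi=0$. Any other $\varphi\in\mathcal F$ is monotone and 1-Lipschitz in the maximum norm. It also commutes with any nondecreasing function applied to all coordinates.

**The estimator.** Fix a real even Schwartz function $K$ with $\int K=1$ whose Fourier transform $\widehat K(y)=\int e^{iyz}K(z)\,dz$ is supported in $[-1,1]$. Put $\omega=\sqrt{(\log\Lambda)/(8L)}$. Define a real Schwartz function $\psi$ by
$$\widehat\psi(y)=\widehat K(y/\omega)\,e^{y^2/2}.$$
Then $\int\psi=1$, and the convolution of $\psi$ with the standard normal density is $z\mapsto\omega K(\omega z)$. By Fourier inversion,
$$\int(1+z^2)|\psi(z)|\,dz\le C\sum_{j=0}^4\|\widehat\psi^{(j)}\|_1\le Ce^{\omega^2}.$$
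Let $A$ be the $L$-th power of the left side. Then $1\le A\le C\Lambda^{1/8}$.

Put $\Psi(z)=\prod_l\psi(z_l)$. With products and square roots taken coordinatewise, define
$$v(N)=\int_{\mathbb R^L}\varphi\big(N+z\sqrt N\big)\Psi(z)\,dz,\qquad w_\varphi(N)=v(N)+2A^2.$$

**Nonnegativity.** Put $y=\varphi(N)\ge0$ and $R=\max_l|z_l|$. The functions
$$h_+(u)=u+R\sqrt u,\qquad h_-(u)=(\sqrt u-R/2)_+^2-R^2/4$$
are nondecreasing on $[0,\infty)$, and
$$u-R\sqrt u-R^2/4\le h_-(u)\le u-R\sqrt u.$$
It follows that $h_-(y)\le\varphi(N+z\sqrt N)\le h_+(y)$, and so $|\varphi(N+z\sqrt N)-y|\le R\sqrt y+R^2$. Both $R$ and $R^2$ are at most $\prod_l(1+z_l^2)$. Hence
$$|v(N)-y|\le A(\sqrt y+1).\tag{10}$$
In particular, $v(N)\ge y-A\sqrt y-A\ge-A^2/4-A$. Therefore $w_\varphi\ge0$.

**Variance.** We have $\mathbb Ey\le|t|$ and $\mathbb E(y-\varphi(t))^2\le|t|$. By (10),
$$\operatorname{Var}w_\varphi(N)\le\mathbb E(v(N)-\varphi(t))^2\le4A^2(|t|+1)+2|t|\le C\Lambda^{1/4}(|t|+1).$$

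**Bias.** We use the mean central limit theorem in the form given by Goldstein [11]. If independent centered variables $X_i$ have total variance $\sigma^2$, then the Wasserstein-1 distance from $\sigma^{-1}\sum_iX_i$ to a standard normal variable is at most $\sigma^{-3}\sum_i\mathbb E|X_i|^3$.

Write $N_l-t_l$ as a sum of $j$ centered $\mathrm{Poi}(t_l/j)$ variables and let $j\to\infty$. The sum of their third absolute moments tends to $t_l$. We can therefore couple $N_l$ with a standard normal $Z_l$, independently over $l$, so that
$$\mathbb E|N_l-t_l-\sqrt{t_l}\,Z_l|\le1.$$
Also $\mathbb E|\sqrt{N_l}-\sqrt{t_l}|\le\mathbb E|N_l-t_l|/\sqrt{t_l}\le1$. When $t_l=0$, both errors vanish. By the Lipschitz property,
$$\Big|\mathbb Ev(N)-\mathbb E\int\varphi\big(t+\sqrt t\,(Z+z)\big)\Psi(z)\,dz\Big|\le\sum_l\int(1+|z_l|)|\Psi(z)|\,dz\le2LA.$$
By the choice of $\psi$, the second expectation on the left equals
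$$\int\varphi\big(t+\sqrt t\,u/\omega\big)\prod_lK(u_l)\,du.$$
This differs from $\varphi(t)$ by at most $C\sqrt{|t|}/\omega$. The total bias of $w_\varphi$ is thus at most $C\sqrt{|t|}/\omega+2LA+2A^2$, which gives the claimed bound. ∎
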